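# Submodular Maximization with Submodular Predictions: The Exact Asymptotic Prices of Error

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm must choose $K$ of $n$ elements to maximize a monotone submodular function, but it can query only a surrogate whose marginal gains are correct within a factor $\eta>1$. For arbitrary surrogates and $n\ge K^4$, greedy is known to be the best deterministic algorithm within its own query budget. The case of a submodular surrogate was left open. We determine greedy's exact ratio in that case and show that, for every $\eta>1$ and all large $K$, a deterministic algorithm beats it within the same budget.

We then find the optimal ratios for polynomially many queries, in the limit $K\to\infty$ with $n\ge K^4$. The deterministic ratio is $\min\{1/\eta,\ (e-1)/(e-1+\eta)\}$. The randomized ratio, for known $\eta$, is $\min\{1/\eta,\alpha\}$, where $e(1-\alpha)=\eta^{\alpha}$. Randomization helps only if the algorithm may query sets with more than $K$ elements, and we give the optimal ratio for every cap $\Lambda K$, $\Lambda\ge1$, on the query size. Once $\eta\ge(e-1)/(e-2)\approx2.39$, nearly linearly many deterministic queries asymptotically match exhaustive search.

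## 1 Introduction

Subset selection often optimizes a model of the objective in place of the objective itself. Anonymous (2026) studies such a *surrogate* under the assumption that each of its marginal gains is correct within a factor $\eta$. With unlimited queries and $n\ge2K$, the best deterministic ratio is $1/\eta$, the *information price*. *Predictive greedy*, which runs greedy on the surrogate, has a ratio that tends to $1-e^{-1/\eta}$. For $n\ge K^4$, no deterministic algorithm with $nK$ queries of size at most $K$ improves on it.

The hard surrogates behind these results are not submodular, while many natural surrogates are. Suppose, for example, that the objective is a coverage function with unknown item weights in $[1,\eta]$. The unweighted coverage function is then a submodular surrogate with error $\eta$. For submodular surrogates, Anonymous (2026) bounds greedy's ratio from above and leaves the exact price open.

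*How far can the guarantee be improved when the surrogate is submodular, and is greedy still the algorithm that achieves it?*

The answer involves three constants. Each is the unique root in $(0,1)$ of an equation:

$$
e(1-\alpha_g)=e^{(\eta-1)\alpha_g},\qquad
e(1-\alpha_d)=1+(\eta-1)\alpha_d,\qquad
e(1-\alpha_r)=\eta^{\alpha_r}. \tag{1}
$$

In particular $\alpha_d=(e-1)/(e-1+\eta)$. All three equal $1-1/e$ at $\eta=1$, and $\alpha_g<\alpha_d<\alpha_r$ for $\eta>1$.

**Table 1.** Ratios as $K\to\infty$ with $n\ge K^4$. The three middle rows are proved here.

| Surrogate, algorithm | Ratio | $\eta=1.5$ | $2$ | $2.25$ | $3$ |
|---|---|---|---|---|---|
| Arbitrary, greedy | $1-e^{-1/\eta}$ | .487 | .393 | .359 | .283 |
| Submodular, greedy | $\alpha_g$ | .522 | .433 | .396 | .313 |
| Submodular, best deterministic with polynomial budget | $\min\{1/\eta,\alpha_d\}$ | .534 | .462 | .433 | .333 |
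| Submodular, best randomized with polynomial budget | $\min\{1/\eta,\alpha_r\}$ | .542 | .485 | .444 | .333 |
| Either, unlimited budget | $1/\eta$ | .667 | .500 | .444 | .333 |

Greedy loses because of the order of its picks. In its worst case, the early picks add nothing to the optimal set, and the late picks add their full value to it. Submodularity forbids this pattern, in expectation, when the picks are taken in random order. We therefore use a local search that treats the parts of its solution symmetrically.

A deterministic algorithm has a further weakness: the adversary can choose the objective that is worst for its particular output. Our randomized algorithm builds a set that is too large and returns a random part of it.

**Technical contributions.**

- We prove that the earlier upper bound on greedy is exact for every $K\ge2$ and $n\ge2K$, under adversarial ties (Theorem 1).
- We give one algorithm, *block search*, that comes within $\varepsilon$ of either polynomial-budget row of Table 1. For large $K$ it needs $O_{\eta,\varepsilon}(n\log K)$ queries (Theorem 2).
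- We prove matching hardness for $n\ge K^4$. With $n^c$ queries, these ratios can be improved by at most $O_\eta(c/K)$ (Theorem 3).

The last two results match for every cap $\Lambda K\ge K$ on the query size. In the limit, neither randomization nor infeasible queries help alone. Together they help exactly when $1<\eta<(e-1)/(e-2)$.

## 2 Model and preliminaries

The ground set $N$ has $n$ elements. Throughout, *submodular* means monotone, submodular and zero on the empty set. We write $g(A\mid B)=g(A\cup B)-g(B)$.

**Definition 1 (Instance).** Fix $\eta>1$. An instance is a pair of submodular functions, the objective $f$ and the surrogate $h$, with

$$
h(v\mid A)\le f(v\mid A)\le\eta\,h(v\mid A)\qquad\text{for all }A\subseteq N,\ v\notin A. \tag{2}
$$

This is the band of Anonymous (2026) after dividing the surrogate by its overestimation factor. Our algorithms are unaffected by rescaling, and our hard surrogates can be rescaled, so the normalization loses nothing. By telescoping, (2) also holds with a set in place of $v$.

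An algorithm queries values of $h$ and returns a set $S$ with $|S|\le K$. Let $\mathrm{OPT}=\max_{|O|\le K}f(O)$. The *ratio* of the algorithm is the infimum of $\mathbb E f(S)/\mathrm{OPT}$ over instances with $\mathrm{OPT}>0$. The instance is fixed before the algorithm's coins are drawn.

For a fixed output, the worst objective can be written down.

**Lemma 1 (The worst objective).**

(i) Every instance satisfies $f(O)\le f(U)+\eta\,h(O\mid U)-h(U\mid O)$ for all $O,U\subseteq N$.

(ii) Fix a submodular $h$ and a set $S$ with $|S|\le K$ and $h(S)>0$. Over all $f$ such that $(f,h)$ is an instance,

$$
\min_f\frac{f(S)}{\mathrm{OPT}}=\frac{h(S)}{\max_{|O|\le K}\,[\,h(O)+(\eta-1)h(O\mid S)\,]}.
$$

The minimum is attained by $f^S=h+(\eta-1)\,h(\cdot\mid S)$.

*Proof.* By (2), $f(O)+h(U\mid O)\le f(O\cup U)\le f(U)+\eta h(O\mid U)$, which is (i).

Let $M$ be the maximum in (ii). Taking $O=S$ shows $M\ge h(S)$. Apply (i) with $U=S$ and substitute $h(S\mid O)=h(S)+h(O\mid S)-h(O)$. This gives $\mathrm{OPT}\le f(S)+M-h(S)$. Since $f(S)\ge h(S)$, we get $\mathrm{OPT}/f(S)\le M/h(S)$.

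The function $h(\cdot\mid S)$ is submodular, and its marginal gains $h(v\mid A\cup S)$ lie in $[0,h(v\mid A)]$. So $(f^S,h)$ is an instance. It has $f^S(S)=h(S)$ and optimum $M$. ∎

### Related work

Three lines of work lead to this paper. The first concerns inexact marginal gains. Goundan & Schulz (2007) extend the analysis of Nemhauser et al. (1978) to approximate greedy steps and obtain $1-e^{-1/\eta}$. To our knowledge, this was also the best large-$K$ guarantee known for submodular surrogates with a polynomial budget. From Anonymous (2026) we take the model, the instances in Theorem 1 (their Lemma 12), the bound $1/\eta$, and the exchange step in Lemma 1(i). Ratio objectives under interval uncertainty also appear in robust influence maximization (Chen et al., 2016).

The second line is non-oblivious local search. Filmus & Ward (2014) use it to reach $1-1/e$ with an exact oracle. Buchbinder & Feldman (2024) derandomize it with a potential that averages over unions of blocks, and Terao (2026) reduces the number of queries to nearly linear. Our potential has the form of Buchbinder and Feldman's, and we refill blocks with the threshold greedy of Badanidiyuru & Vondrák (2014). What we add is a weighting with two exponential terms, and an analysis that keeps track of what the solution adds to the optimum. Our hard surrogates adapt the hidden-optimum construction of Nemhauser & Wolsey (1978); see also Vondrák (2013).

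The third line asks when randomness and infeasible queries help. For consistent submodular maximization, Dütting et al. (2025) separate randomized from deterministic algorithms. They subsample an oversized solution and analyze greedy in terms of its final marginal gain, and we use both ideas. Fu et al. (2026) determine the polynomial-query threshold of that problem. Infeasible queries help in one-way communication (Feldman et al., 2020). Offline, with an exact oracle and an upper bound on cardinality, they do not improve the optimal ratio, even under curvature or weak diminishing returns (Pedramfar & Aggarwal, 2027). With a surrogate, we show that they do.

## 3 Theory

Section 3.1 computes the ratio of predictive greedy. Section 3.2 improves on it, and Section 3.3 shows that the improvement is asymptotically the largest possible. Complete proofs are in Appendices A to C.

### 3.1 Predictive greedy pays $\alpha_g$ in the limit

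Let $r=1-1/K$ and

$$
W_m=\frac{1-mr^m/K}{1+(\eta-1)r^m}.
$$

**Theorem 1 (Exact ratio of predictive greedy).** Let $K\ge2$ and $n\ge2K$. With a submodular surrogate and adversarial tie breaking, predictive greedy has ratio exactly $\min_{0\le m\le K-1}W_m$. As $K\to\infty$ this tends to $\alpha_g$, and

$$
1-e^{-1/\eta}<\alpha_g<\min\{1/\eta,\alpha_d\}.
$$

*Proof sketch.* Normalize $h(O)=1$ and let $x=h(O\mid S)$. Every greedy step gains at least $x/K$, in addition to satisfying the classical bound. This yields a piecewise linear lower bound on $h(S)$ in terms of $x$. Lemma 1(ii) turns it into a ratio, whose values at the breakpoints $x=r^m$ are the $W_m$. ∎

**Example.** At $K=3$ and $\eta=3/2$ the ratio is $19/33$. For arbitrary surrogates it is $9/16$.

### 3.2 Block search pays less

Block search has a parameter $T\ge1$ and works with up to $TK$ elements. Define $s\in(0,1]$, $\lambda>0$ and $\beta(T)$ by

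$$
\lambda(1-s)=T-1,\qquad \lambda(1-e^{-s})=\eta e^{-T},\qquad \beta(T)=\frac1{1+\lambda}. \tag{3}
$$

**Lemma 2 (The curve $\beta$).** System (3) has a unique solution for every $T\ge1$. Let $T^*=1+(1-\alpha_r)\ln\eta$. On $[1,T^*]$, the function $\beta$ increases strictly from $\alpha_d$ to $\alpha_r$. On this interval $e^{-s}\le\eta e^{-T}$, with equality at $T^*$.

Fix an integer $\ell\ge2$ with $\ell^2\le K$, and put

$$
b=\lfloor K/\ell\rfloor,\quad L=\lfloor T\ell\rfloor,\quad m=\lfloor s\ell\rfloor,\quad \kappa=\frac1{\ell+3},\quad q=1-\kappa,
$$

$$
w_i=\eta\,q^{L-1-i}+\lambda\,q^{m-1-i}\,\mathbf 1[i<m]\qquad(0\le i<L).
$$

The algorithm maintains blocks $B_1,\dots,B_L$ of at most $b$ elements each. They start empty and may overlap. Write $B_J=\bigcup_{j\in J}B_j$. A candidate $A$ for position $j$ is scored by the submodular function

$$
g_j(A)=\sum_{i=0}^{L-1}w_i\ \mathbb E_{J\subseteq[L]\setminus\{j\},\,|J|=i}\ h(A\mid B_J).
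$$

Here $J$ is uniform, and the averages are computed exactly.

**Block search.**

1. Run $\ell L^2$ rounds. In each round:
   - For every $j$, use threshold greedy (Lemma 3) to find a set $B'_j$ of at most $b$ elements with $g_j(B_j')\ge\kappa\max_{|O|\le K}g_j(O)$.
   - Let $\Delta=\max\{0,\ \max_j[g_j(B'_j)-g_j(B_j)]\}$.
   - If $\Delta>0$, replace $B_j$ by $B'_j$ for one maximizing $j$.
2. Restore the blocks as they were at the start of the round with the smallest $\Delta$.
3. Return the union of $\ell$ of the $L$ blocks, chosen uniformly at random.

**Theorem 2 (Guarantee of block search).** Let $1\le T\le T^*$, $\ell\ge2$ and $n\ge K\ge\ell^2$. Block search makes $2^{O(T\ell)}\,n\log K$ queries, each of size at most $TK$. With a submodular surrogate its ratio is at least

$$
\min\{1/\eta,\ \beta(T)\}-O_\eta(1/\ell).
$$

For $T=1$ the algorithm is deterministic and does not depend on $\eta$.

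*Proof sketch.* Consider the union of $i$ random blocks. Its expected true value is concave in $i$. So is the expected surrogate value of its union with the optimum. In the restored round no block can be improved by much, and the weights make the resulting inequalities telescope to the sizes $i=L$ and $i=m$. Lemma 1(i) compares the optimum with all $L$ blocks. By (3), the weighted mean $(L+\lambda m)/(1+\lambda)$ is at most $\ell$, so concavity transfers the bound to the output. ∎

**Corollary 1 (Greedy is not optimal within its budget).** Fix $\eta>1$. There is $\varepsilon>0$ such that the following holds for all large $K$ and all $n\ge2K$. With a submodular surrogate, some deterministic algorithm with at most $nK$ queries of size at most $K$ exceeds the ratio of predictive greedy by $\varepsilon$.

*Proof.* Take $T=1$ and a large constant $\ell$, and compare Theorems 1 and 2. For large $K$ we have $2^{O(\ell)}\log K\le K$. ∎

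### 3.3 No polynomial budget pays less in the limit

**Theorem 3 (Bounded-query hardness).** Let $c\ge1$, $K\ge2$ and $n\ge K^4$. Consider an algorithm that makes at most $n^c$ queries to a submodular surrogate.

(i) If it is deterministic, with queries of any size, its ratio is at most
$$\min\{1/\eta,\ \alpha_d\}+O_\eta(c/K).$$

(ii) If it is randomized, with queries of size at most $\Lambda K$ for some $\Lambda\in[1,\infty]$, its ratio is at most
$$\min\{1/\eta,\ \beta(\min\{\Lambda,T^*\})\}+O_\eta(c/K).$$

*Proof sketch.* Hide a random $K$-set $O$ in a surrogate whose value on $tK$ ordinary elements is about $1-e^{-t}$. The algorithm does not find $O$. If it is deterministic, Lemma 1(ii) supplies the worst objective for its output.

Against a randomized algorithm, the objective treats all ordinary elements alike. Its slope follows the bottom of the band up to $t=s$ and then stays constant. At $t=T^*$ the top of the band has fallen to meet this constant, and the slope must follow it from there. If queries stop at $\Lambda<T^*$, the adversary need not continue either function beyond $\Lambda$, which makes the instance harder. ∎

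**Corollary 2 (The exact asymptotic prices).** Fix $\eta>1$, $c\ge2$ and $\Lambda\in[1,\infty]$. Allow $n^c$ queries of size at most $\Lambda K$ to a submodular surrogate. As $K\to\infty$ with $n\ge K^4$:

- the best deterministic ratio tends to $\min\{1/\eta,\alpha_d\}$;
- the best randomized ratio tends to $\min\{1/\eta,\beta(\min\{\Lambda,T^*\})\}$.

The first limit equals $1/\eta$ exactly when $\eta\ge(e-1)/(e-2)$. For $\Lambda=\infty$, the second equals $1/\eta$ exactly when $\eta\ge\eta_1$, where $\eta_1\approx2.10$ solves $e(1-1/\eta)=\eta^{1/\eta}$.

**Example.** At $\eta=2$, greedy's limit is $0.433$. The best limit is $0.462$ for deterministic algorithms, and also for randomized algorithms that query only feasible sets. Randomized algorithms with queries of size $1.36K$ reach $0.485$, and larger queries add nothing.

The deterministic barrier persists when the surrogate is given explicitly.

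**Proposition 1 (Explicit coverage surrogates).** Fix $\eta>1$ and $\alpha>\alpha_d$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm, given a set system and $K$, returns $K$ sets that are $\alpha$-approximate for maximum coverage under every choice of item weights in $[1,\eta]$.

## 4 Conclusion

The optimality of predictive greedy depends on allowing surrogates that are not submodular. With a submodular surrogate and large $K$, greedy improves, but block search improves further and is asymptotically optimal. The gap between polynomial and unlimited budgets closes at a constant error, about $2.39$ for deterministic algorithms and $2.10$ for randomized ones.

**Limitations and open questions.** Only Theorem 1 is exact at finite $K$. The query count of block search is exponential in the inverse accuracy, so Corollary 1 needs a large $K$. We do not know the smallest $K$ at which greedy can be beaten within its budget on large ground sets. The randomized algorithm uses $\eta$, and we do not know whether this is necessary.

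## A Proofs for Section 3.1: the ratio of predictive greedy

*The guarantee.* Let $S^0,\dots,S^K=S$ be the states of the run. Let $O$ attain the maximum in Lemma 1(ii). Scale so that $h(O)=1$, and put $x=h(O\mid S)\in[0,1]$. By the greedy choice and the submodularity of $h$,

$$
h(S^{t+1})-h(S^t)\ \ge\ \frac{h(O\mid S^t)}K\ \ge\ \frac{\max\{1-h(S^t),\,x\}}K .
$$

Use the first term of the maximum for $m$ steps and the second for the rest. By Lemma 1(ii), for every $0\le m\le K$,

$$
\frac{f(S)}{\mathrm{OPT}}\ \ge\ \psi_m(x):=\frac{1-r^m+(K-m)x/K}{1+(\eta-1)x}.
$$

Substitution gives $\psi_m(r^m)=W_m$ and, for $m\ge1$, $\psi_m(r^{m-1})=W_{m-1}$. Each $\psi_m$ is a quotient of affine functions, so it is monotone on $[0,1]$.

If $r^m\le x\le r^{m-1}$ for some $1\le m\le K-1$, then $\psi_m(x)\ge\min\{W_m,W_{m-1}\}$. Otherwise $x\le r^{K-1}$, and $\psi_K(x)\ge W_{K-1}$ because $\psi_K$ decreases.

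*Attainment.* We use the family of Anonymous (2026, Lemma 12), rescaled. Fix $0\le m\le K-1$. Take elements $b_0,\dots,b_{K-1}$, a disjoint $K$-set $O$, and $n-2K$ elements of zero gain. Put

$$
\chi(A)=\sum_{t<m,\ b_t\in A}\frac{r^t}K,\qquad
h(A)=\sum_{b_t\in A}\frac{r^{\min\{t,m\}}}K+\frac{|A\cap O|}K\bigl(1-\chi(A)\bigr).
$$

The marginal gains at $A$ are:

- $r^t(1-|A\cap O|/K)/K$ for $b_t$ with $t<m$;
- $r^m/K$ for $b_t$ with $t\ge m$;
- $(1-\chi(A))/K\ge r^m/K$ for an element of $O$.

They are nonnegative and nonincreasing in $A$, so $h$ is submodular. At $\{b_0,\dots,b_{t-1}\}$ the largest gain is $r^{\min\{t,m\}}/K$, and $b_t$ attains it. Greedy may therefore return $S=\{b_0,\dots,b_{K-1}\}$. Here $h(S)=1-mr^m/K$, $h(O)=1$ and $h(O\mid S)=r^m$. So the objective $f^S$ gives ratio at most $W_m$.

*The limit.* Since $r^m-e^{-m/K}\to0$ uniformly for $0\le m\le K$, the ratio tends to

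$$
\min_{0\le t\le1}\frac{1-te^{-t}}{1+(\eta-1)e^{-t}}.
$$

Put $\theta=(\eta-1)\alpha_g$. By (1), $e^{\theta-1}=1-\alpha_g$, so $0<\theta<1$. The numerator minus $\alpha_g$ times the denominator equals $e^{\theta-1}-(t+\theta)e^{-t}$. This is nonnegative and vanishes at $t=1-\theta$. Hence the minimum is $\alpha_g$.

*The comparisons.* In each equation of (1), the left side decreases in $\alpha$ and the right side increases. For $0<\alpha<1$,

$$
\eta^\alpha<1+(\eta-1)\alpha<e^{(\eta-1)\alpha},
$$

so $\alpha_g<\alpha_d<\alpha_r$. Next, $e(1-1/\eta)<e^{1-1/\eta}$ gives $\alpha_g<1/\eta$. Finally $1-\alpha_g=e^{(\eta-1)\alpha_g-1}<e^{-1/\eta}$. ∎

## B Proofs for Section 3.2: block search

### B.1 Proof of Lemma 2

Dividing the first two equations of (3) gives

$$
\frac{1-s}{1-e^{-s}}=\frac{(T-1)e^T}{\eta}.
$$

On $(0,1]$ the left side has negative derivative and falls from $\infty$ to $0$. The right side increases from $0$ as $T$ increases from $1$. So $s$ is a unique, smooth, decreasing function of $T$, and the second equation of (3) determines $\lambda$. At $T=1$ we get $s=1$ and $\lambda=\eta/(e-1)$, so $\beta(1)=\alpha_d$.

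The difference $T-s$ increases strictly from $0$ to $\infty$. Let $T_0$ be the point where it equals $\ln\eta$. Then $e^{-s}<\eta e^{-T}$ for $T<T_0$, with equality at $T_0$.

Differentiating (3) in $T$ gives

$$
\lambda'(1-s)-\lambda s'=1,\qquad \lambda'(1-e^{-s})+\lambda e^{-s}s'=-\eta e^{-T}.
$$

Eliminating $s'$ yields $\lambda'(1-se^{-s})=e^{-s}-\eta e^{-T}$. This is negative for $T<T_0$, so $\beta$ increases strictly on $[1,T_0]$.

At $T_0$ we have $\lambda(1-e^{-s})=e^{-s}$, so $\beta=1-e^{-s}$. Also

$$
\ln\eta=T_0-s=(1+\lambda)(1-s)=(1-s)/\beta .
$$

Hence $e(1-\beta)=e^{1-s}=\eta^\beta$, which means $\beta=\alpha_r$. It follows that $T_0=s+\ln\eta=1+(1-\alpha_r)\ln\eta=T^*$. ∎

### B.2 Two standard lemmas

**Lemma 3 (Threshold greedy).** Let $g$ be submodular and $K\ge\ell^2$. With $O(n\ell\log K)$ evaluations on sets of size at most $b$, one can deterministically find $B$ with $|B|\le b$ and $g(B)\ge\kappa\,g(O)$ for all $|O|\le K$.

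*Proof.* Let $d=\max_v g(\{v\})$, and return $\emptyset$ if $d=0$. Put $\gamma=(\ell+1)/(\ell+2)$. Use the thresholds $\theta=d,\gamma d,\gamma^2d,\dots$, ending with the first one that is at most $d/b$. For each threshold, scan $N$ and add every $v$ with $g(v\mid B)\ge\theta$. Stop as soon as $|B|=b$. There are $O(\ell\log K)$ scans.

We claim that at the end $g(v\mid B)\le g(B)/(\gamma b)$ for all $v$. Suppose $B$ fills at threshold $\theta$. Then $g(B)\ge b\theta$, and every gain is at most $\theta/\gamma$, by the previous scan or by the definition of $d$. If $B$ never fills, every gain is below $d/b$, and $g(B)\ge d$ by the first scan. This proves the claim.

Since $b\ge\ell$, we have $K<\ell(b+1)\le(\ell+1)b$. Therefore

$$
g(O)\le g(B)+\frac{K\,g(B)}{\gamma b}\le(\ell+3)\,g(B). \qquad ∎
$$

**Lemma 4 (Random unions).** Let $g$ be submodular and let $B_1,\dots,B_L$ be any sets. The sequence $i\mapsto\mathbb E_{|J|=i}\,g(B_J)$ starts at $0$ and is nondecreasing and concave.

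*Proof.* Let $C_1,\dots,C_L$ be the blocks in uniformly random order, and let $U_i=C_1\cup\dots\cup C_i$. The increments of the sequence are $\mathbb E\,g(C_{i+1}\mid U_i)\ge0$. By submodularity and symmetry,

$$
\mathbb E\,g(C_{i+2}\mid U_{i+1})\le\mathbb E\,g(C_{i+2}\mid U_i)=\mathbb E\,g(C_{i+1}\mid U_i). \qquad ∎
$$

### B.3 Proof of Theorem 2

By Lemma 2, $T\le1+\ln\eta$ and $\lambda\le\eta/(e-1)$. So the constants in the error terms below depend only on $\eta$.

*Step 1: resources.* One evaluation of $g_j$ takes at most $2^L$ queries, each of size at most $Lb\le TK$. There are $\ell L^3$ calls to Lemma 3, which gives the query bound. The output has at most $\ell b\le K$ elements.

If $T=1$, then $L=m=\ell$ and the output is the union of all blocks. The weights are then $(\eta+\lambda)q^{\ell-1-i}$, and their common factor does not affect the run.

*Step 2: some round makes little progress.* Let $O$ be optimal for $f$. For a tuple of blocks and a uniform $i$-subset $J$ of $[L]$, define

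$$
P_i=\mathbb E\,h(B_J),\qquad Z_i=\mathbb E\,h(O\cup B_J),\qquad F_i=\mathbb E\,f(B_J).
$$

Lemma 4 applies to $P_i$, to $Z_i-Z_0$ and to $F_i$. Consider the potential

$$
\Phi=L\sum_{i=0}^{L-1}\frac{w_i}{i+1}\,P_{i+1}.
$$

A uniform $(i+1)$-subset contains $j$ with probability $(i+1)/L$. So replacing $B_j$ by $B_j'$ changes $\Phi$ by exactly $g_j(B'_j)-g_j(B_j)$, and each round raises $\Phi$ by its $\Delta$.

We have $w_i\le\eta+\lambda$ and $P_{i+1}/(i+1)\le P_1\le\mathrm{OPT}$. Hence $0\le\Phi\le L^2(\eta+\lambda)\mathrm{OPT}$. The smallest $\Delta$ among the $\ell L^2$ rounds is therefore at most $(\eta+\lambda)\mathrm{OPT}/\ell$.

From now on, the blocks and $\Delta$ are those of the restored round. The expected value of the output is $F_\ell$.

*Step 3: telescoping.* For every $j$ we have $g_j(B_j)+\Delta\ge g_j(B_j')\ge\kappa\,g_j(O)$. Average over a uniform $j$. In the $i$th term of $g_j$, the set $J$ becomes a uniform $i$-subset and $J\cup\{j\}$ a uniform $(i+1)$-subset. Thus

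$$
\sum_i w_i(P_{i+1}-P_i)+\Delta\ \ge\ \kappa\sum_i w_i(Z_i-P_i).
$$

By the choice of weights, every sequence with $X_0=0$ satisfies

$$
\sum_{i=0}^{L-1}w_i\,(X_{i+1}-qX_i)=\eta X_L+\lambda X_m. \tag{4}
$$

Put $D=Z_L-Z_0$. Concavity gives $Z_i\ge Z_0+iD/L$. Applying (4) to $P$,

$$
\eta P_L+\lambda P_m+\Delta\ \ge\ aZ_0+a'D,\qquad a=\kappa\sum_iw_i,\quad a'=\frac\kappa L\sum_i i\,w_i. \tag{5}
$$

*Step 4: the two coefficients.* Summing the geometric series and using (3),

$$
a=\eta(1-q^L)+\lambda(1-q^m)=\eta(1-e^{-T})+\lambda(1-e^{-s})+O(1/\ell)=\eta+O(1/\ell).
$$

Applying (4) to $X_i=i$ gives $a/\kappa+La'=\eta L+\lambda m$. Now $\kappa L=T+O(1/\ell)$ and $m/L=s/T+O(1/\ell)$. Also $\lambda s=1+\lambda-T$ by (3). So

$$
a'=\eta+\frac{\lambda s-\eta}T+O(1/\ell)=\eta-1-\frac{\eta-1-\lambda}T+O(1/\ell).
$$

*Step 5: from the surrogate to the objective.* Let $U=B_{[L]}$. Then $h(U\mid O)=D$ and $h(O\mid U)=Z_0+D-P_L$. Lemma 1(i) gives

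$$
\mathrm{OPT}\le F_L+\eta Z_0+(\eta-1)D-\eta P_L. \tag{6}
$$

We have $Z_0=h(O)\le\mathrm{OPT}$. By the concavity of $F$,

$$
0\le D\le h(U)\le F_L\le\frac L\ell F_\ell\le TF_\ell\le T\cdot\mathrm{OPT}. \tag{7}
$$

Combining (5), (6), Step 4, the bound on $\Delta$ and $P_m\le F_m$,

$$
\mathrm{OPT}\le F_L+\lambda F_m+(\eta-1-\lambda)\frac DT+O(\mathrm{OPT}/\ell).
$$

By (3), $L+\lambda m\le(T+\lambda s)\ell=(1+\lambda)\ell$. The linear interpolation of $F$ is concave and nondecreasing, so $F_L+\lambda F_m\le(1+\lambda)F_\ell$. By (7), the third term is at most $\max\{0,\eta-1-\lambda\}F_\ell$. Therefore

$$
\mathrm{OPT}\le\max\{1+\lambda,\ \eta\}\,F_\ell+O(\mathrm{OPT}/\ell). \qquad ∎
$$

## C Proofs for Section 3.3: hardness

Put $\sigma=\lceil4c\rceil$. We may assume that $K/c$ exceeds any given constant depending on $\eta$, since otherwise Theorem 3 is trivial. In particular $K>\sigma$ and $K\ge T^*$.

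### C.1 The hard family

Let $T=\min\{\Lambda,T^*\}$, and take $s$ and $\lambda$ from (3). There are two cases.

- In the *capped* case, $\Lambda<T^*$, put $X=\lfloor\Lambda K\rfloor$.
- In the *uncapped* case, $\Lambda\ge T^*$, put $X=\infty$ and allow queries of any size.

For part (i) of the theorem we take $\Lambda=\infty$.

*The profile of the objective.* Define

$$
\xi(t)=\begin{cases}e^{-\min\{t,s\}},&0\le t<T,\\ \eta e^{-t},&t\ge T,\end{cases}
\qquad G(t)=\int_t^\infty\xi(t')\,dt'.
$$

By Lemma 2, $e^{-s}\le\eta e^{-T}$. Hence, for all $t\ge0$,

$$
e^{-t}\le\xi(t)\le\eta e^{-t},\qquad e^{-t}\le G(t)\le\eta e^{-t}. \tag{8}
$$

The function $\xi$ is nonincreasing on $[0,T)$. If $T=T^*$, it is continuous at $T$ and so nonincreasing everywhere. In both cases $G$ is convex for $0\le t\le X/K$.

Since $s\le1\le T$, equations (3) give

$$
G(0)-G(1)=1-se^{-s},\qquad G(1)=(T-1)e^{-s}+\eta e^{-T}=\lambda(1-se^{-s}).
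$$

Therefore

$$
\frac{G(0)-G(1)}{G(0)}=\beta(T). \tag{9}
$$

*Three set functions.* Let $\omega=e^{-1/K}$ and $p=1-\omega$, so that $1-\frac1{2K}\le pK\le1$. For a hidden $K$-set $O$ and $A\subseteq N$, write

$$
x=\min\{|A\setminus O|,X\},\quad y=|A\cap O|,\quad u=x+\min\{y,\sigma\},\quad z=\max\{y-\sigma,0\}.
$$

| Function of $A$ | Gain of $v\notin O$, if $x<X$ | Gain of $v\in O$ |
|---|---|---|
| $f_0=G(0)-G(x/K)(1-py)$ | $(1-py)\int_{x/K}^{(x+1)/K}\xi$ | $p\,G(x/K)$ |
| $h_0=1-\omega^x(1-py)$ | $p\,\omega^x(1-py)$ | $p\,\omega^x$ |
| $H=1-\omega^u(1-pz)$ | $p\,\omega^u(1-pz)$ | $p\,\omega^u$ |

If $x=X$, an element outside $O$ has gain $0$ in all three. The last entry of the table holds both when $y<\sigma$, where $u$ increases and $z=0$, and when $y\ge\sigma$, where $z$ increases.

All gains are nonnegative and nonincreasing in $x$ and $y$, so the three functions are submodular. By (8) and $p\,\omega^x=\int_{x/K}^{(x+1)/K}e^{-t}dt$, the pair $(f_0,h_0)$ satisfies (2).

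Moreover $0\le\omega^x-\omega^u\le\sigma p$ and $0\le(1-pz)-(1-py)\le\sigma p$. The factors involved lie in $[0,1]$, and the two changes have opposite signs. So the gains of $H$ and $h_0$ differ by at most $\sigma p^2\le\sigma/K^2$.

*Hiding $O$ from large queries.* In the capped case let $h_1=H$. In the uncapped case let

$$
h_1(A)=\min\{H(A)+|A|/K^2,\ 2\}.
$$

This is a truncation of a submodular function, so it is submodular.

Its gains differ from those of $H$ by at most $1/K^2$. If $|A|<K^2$, the truncation is inactive at $A$ and at $A\cup\{v\}$, because $H\le1$. If $|A|\ge K^2$, then $x\ge K^2-K$, so $H(v\mid A)\le e^{1-K}/K\le1/K^2$. Since $0\le h_1(v\mid A)\le H(v\mid A)+1/K^2$, the bound holds again.

In both cases, then, the gains of $h_1$ and $h_0$ differ by at most $\delta=(\sigma+1)/K^2$.

*Restoring the band.* Put $\mu=\delta(\eta+1)/(\eta-1)$, so that $\mu+\delta=\eta(\mu-\delta)$. Define the submodular functions

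$$
h_O(A)=h_1(A)+\mu|A|,\qquad f_O(A)=f_0(A)+(\mu+\delta)|A|.
$$

For all $v\notin A$,

$$
h_O(v\mid A)\le h_0(v\mid A)+\mu+\delta\le f_O(v\mid A)\le\eta\bigl(h_0(v\mid A)+\mu-\delta\bigr)\le\eta\,h_O(v\mid A). \tag{10}
$$

So $(f_O,h_O)$ is an instance. Note that $(\mu+\delta)K=O_\eta(c/K)$.

### C.2 The hidden set is not found

**Lemma 5 (Hiding).** Fix a deterministic algorithm that makes at most $n^c$ permitted queries, and let $O$ be a uniformly random $K$-set. With probability at least $1-3/K$, its output on $h_O$ is disjoint from $O$.

*Proof.* Let $h_\emptyset$ be given by the same formulas with $O=\emptyset$, and let $A$ be a permitted query.

If $|A\cap O|\le\sigma$, then $u=|A|$ and $z=0$, so $h_O(A)=h_\emptyset(A)$. If $|A|>2K^2$, we are in the uncapped case, and both values equal $2+\mu|A|$. For a fixed $A$, a union bound over its $(\sigma+1)$-subsets therefore gives

$$
\Pr[h_O(A)\ne h_\emptyset(A)]\le\binom{2K^2}{\sigma+1}\Bigl(\frac Kn\Bigr)^{\sigma+1}\le2\Bigl(\frac{K^3}n\Bigr)^{\sigma+1}\le2n^{-(\sigma+1)/4}.
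$$

Run the algorithm on $h_\emptyset$. This fixes its queries and its output independently of $O$. The probability that $h_O$ differs from $h_\emptyset$ on one of these queries is at most $2n^{c-(\sigma+1)/4}\le2n^{-1/4}\le2/K$. The probability that this output meets $O$ is at most $K^2/n\le1/K$. If neither event occurs, induction on the queries shows that the run on $h_O$ is the same run, and its output misses $O$. ∎

### C.3 Proof of Theorem 3

*The bound $1/\eta$.* Take $h(A)=|A|$ and $f(A)=|A|+(\eta-1)|A\cap O|$ for a uniformly random $K$-set $O$. The output is independent of $O$, so its expected value is at most $K+(\eta-1)K^2/n$. Since $\mathrm{OPT}=\eta K$, some $O$ gives ratio at most $1/\eta+K/n$. This applies to both parts.

*Part (i).* By Lemma 5, there is $O$ such that the output $S$ on $h=h_O$ misses $O$. If $S$ is empty, the ratio is $0$. Otherwise, by (10) and $\mu\ge\delta$,

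$$
0<h(S)\le1-1/e+O_\eta(c/K),\qquad h(O)\ge h_0(O)=pK\ge1-\tfrac1{2K}.
$$

Pair $h$ with the objective $f^S$ of Lemma 1. The surrogate is unchanged, so the algorithm still returns $S$. Since $h(O\mid S)\ge h(O)-h(S)$, its ratio is at most

$$
\frac{h(S)}{\eta h(O)-(\eta-1)h(S)}\le\frac{1-1/e}{\eta-(\eta-1)(1-1/e)}+O_\eta(c/K)=\alpha_d+O_\eta(c/K).
$$

*Part (ii).* Use the instance $(f_O,h_O)$. If $|S|\le K$ and $S\cap O=\emptyset$, then

$$
f_O(S)\le G(0)-G(1)+O_\eta(c/K),\qquad \mathrm{OPT}\ge f_0(O)=pK\,G(0).
$$

By (9) and $G(0)\ge1$, such an output has $f_O(S)/\mathrm{OPT}\le\beta(T)+O_\eta(c/K)$. For any other output this quotient is at most $1$.

Apply Lemma 5 for each fixed value of the algorithm's coins. Averaged over the coins and over $O$, the quotient is at most $\beta(T)+O_\eta(c/K)+3/K$. Some fixed $O$ attains at most this average. ∎

### C.4 Proof of Corollary 2

Theorem 3 bounds both limits from above. For the other direction, apply Theorem 2 with $T=1$ for deterministic algorithms and $T=\min\{\Lambda,T^*\}$ for randomized ones. For fixed $\ell$ and large $K$, block search makes at most $n^2$ queries. Let $K\to\infty$ and then $\ell\to\infty$.

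The inequality $\alpha_d\ge1/\eta$ rearranges to $\eta\ge(e-1)/(e-2)$. By (1), $\alpha_r\ge1/\eta$ holds exactly when $e(1-1/\eta)\ge\eta^{1/\eta}$. With $t=1/\eta$ this reads

$$
1+\ln(1-t)+t\ln t\ge0 .
$$

The left side has derivative $1-\frac1{1-t}+\ln t<0$ and falls from $1$ to $-\infty$ on $(0,1)$. So the condition is $\eta\ge\eta_1$. ∎

### C.5 Proof of Proposition 1

We use the gap form of the maximum coverage theorem of Feige (1998, Section 5). For every $\varepsilon>0$, it is NP-hard to distinguish set systems in which some $K$ sets cover every item from those in which any $K$ sets cover at most a $1-1/e+\varepsilon$ fraction of the items.

Let $h$ be the fraction of items covered, and let $S$ be the algorithm's output. Up to scale, $f^S$ is the coverage function with weight $1$ on the items covered by $S$ and weight $\eta$ on the others. If some $K$ sets cover every item, the assumed guarantee gives

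$$
\frac{h(S)}{\eta-(\eta-1)h(S)}\ge\alpha .
$$

The left side is continuous and increasing in $h(S)$, and it equals $\alpha_d$ at $h(S)=1-1/e$. Hence $h(S)>1-1/e+\varepsilon$ for some $\varepsilon>0$ that depends only on $\alpha$ and $\eta$. Computing $h(S)$ would then distinguish the two cases. ∎
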